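# Which Rank Curves Occur in Low-Rank MAP Relaxations?

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in a binary pairwise model has a relaxation for every rank $k$, running from the discrete problem to its semidefinite relaxation. We ask which functions of $k$ can be the optimal values of these relaxations. For positive semidefinite weights, we determine the closure of the set of possible curves: its only constraints come from a procedure that mixes solutions of several ranks into one. We then show that elementary inequalities on three ranks at a time describe the gap to the semidefinite optimum up to relative error $O(k^{-1/2})$. One consequence is a sharp, dimension-free stopping rule: if one more column raises the optimum by a factor $1+\delta$, the remaining relative gap is at most $\sqrt{2\delta}$. Finally, up to an additive constant, every sequence that strictly increases and then saturates occurs exactly, and the rounding ratios can be prescribed independently at each rank.

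## 1 Introduction

Maximum *a posteriori* (MAP) inference with binary variables and pairwise interactions amounts to maximizing $x^\top Ax$ over $\{-1,1\}^n$. A practical approach replaces each sign by a unit vector in $\mathbb R^k$, optimizes, and rounds with a random hyperplane. Large $k$ gives the usual semidefinite program (SDP), and small $k$ gives a much smaller problem.

To guide the choice of $k$, Frostig, Wang, Liang and Manning [1] introduced two curves. The *tightening ratio* $T(k)$ compares the rank-$k$ optimum with the SDP optimum. The *rounding ratio* $R(k)$ is the fraction of the rank-$k$ optimum that survives rounding. They bounded each curve from below, one rank at a time. Such bounds leave open how the values at different ranks constrain each other on a single instance. Must extra columns have diminishing returns? Can $T$ nearly stall while far from 1? Must rounding get worse as $k$ grows?

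The first part of this paper answers these questions by describing the possible curves (Section 3). We give a complete system of inequalities for $T$, and reduce it, to leading order, to explicit inequalities on three ranks. These show that $T$ must rise at a rate quadratic in its distance from 1, with a constant that we determine. Beyond this, little regularity holds. The increments of $T$ can be in any positive proportions, and $R$ can oscillate throughout its allowed range.

The second part gives the procedure behind the inequalities (Section 4). It combines feasible solutions of any ranks into a rank-$k$ solution using $k$ products $x\mapsto Ax$. Proofs are in the appendix.

## 2 Setup and background

**Notation.** We write $X_i$ for the $i$th row of $X$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

**Definition 2.1.** *For symmetric $A\in\mathbb R^{n\times n}$ and $k\ge1$, call $X\in\mathbb R^{n\times k}$ feasible if its rows are unit vectors. The value of the low-rank problem is*
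$$L_k(A)=\max_{X\text{ feasible}}\operatorname{tr}(X^\top AX).$$

Thus $L_1$ is the MAP value, and $L_k$ equals the SDP value $\mathrm{SDP}(A)$ for $k\ge n$. Adding a diagonal matrix to $A$ adds the same constant to every $L_k$. For nonzero $A\succeq0$, set $T(k)=L_k(A)/\mathrm{SDP}(A)$.

**Definition 2.2.** *A sequence $(t_k)_{k\ge1}$ is* attainable *if it is a uniform limit of curves $T$ of nonzero positive semidefinite matrices, of any sizes.*

Hyperplane rounding [2] maps $X$ to $x=\operatorname{sign}(Xg)$ for a standard Gaussian vector $g$. For an optimal $X$ of width $k$, the *rounding ratio* is $\mathbb E[x^\top Ax]/L_k$ and the *approximation ratio* is $\mathbb E[x^\top Ax]/L_1$.

The known bounds use the increasing function
$$\gamma(k)=\frac{(\mathbb E\|g\|)^2}{k}=\frac2k\left(\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}\right)^2,\qquad g\sim N(0,I_k),$$
for which $\gamma(1)=2/\pi$. For $A\succeq0$ we have $T(k)\ge\gamma(k)$, and the rounding and approximation ratios both lie in $[2/(\pi\gamma(k)),1]$ [1, 3, 4].

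## 3 Understanding the dependence on rank

### 3.1 The tightening ratio obeys mixing inequalities and nothing else

Our constraints are indexed by sums of independent spherical random vectors.

**Definition 3.1.** *Let $y_1,\dots,y_p$ be independent, with $y_j$ uniform on the sphere of radius $\sqrt{l_j}$ in $\mathbb R^{l_j}$. A* $k$-mixture with ranks $l_1,\dots,l_p$ *is a random vector*
$$Z=\sum_jB_jy_j,\qquad B_j\in\mathbb R^{k\times l_j},$$
*whose* weights *$s_j=\|B_j\|^2$ sum to 1. Its* loss *is $\Lambda(Z)=\operatorname{Var}\|Z\|=1-(\mathbb E\|Z\|)^2$.*

**Theorem 3.2.** *A positive sequence with $t_k\to1$ is attainable if and only if, for every $k$ and every $k$-mixture $Z$,*
$$\sum_j s_j\,\frac{t_k}{t_{l_j}}\ \ge\ 1-\Lambda(Z).\tag{1}$$

In words, $t_k$ is at least a weighted harmonic mean of values at other ranks, discounted by the loss. The proof is in Appendix A.2.

Mixtures with one sphere compare two ranks. Embedding a sphere with $l\le k$ has no loss and gives $t_k\ge t_l$. Projecting a sphere with $l>k$ gives
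$$t_k\ge\frac{\gamma(k)}{\gamma(l)}\,t_l.\tag{2}$$
The cases $k=1$ and $l\to\infty$ of (2) are in [4], and an instance with equality is in [5]. Further constraints appear when a rank below $k$ is mixed with a rank above $k$.

### 3.2 Three ranks at a time suffice to leading order

The family (1) allows any number of spheres in any relative position. To leading order, it can be replaced by inequalities that involve no expectations or matrices.

**Theorem 3.3.** *Every attainable sequence satisfies*
$$(1-\sigma)\frac{t_k}{t_j}+\sigma\frac{t_k}{t_l}\ \ge\ 1-\frac{\sigma^2}{2}\left(\frac1{k-j}-\frac1l\right)\tag{3}$$
*for all $0\le j<k<l$ and $\sigma\in[0,1]$. When $j=0$, we require $\sigma=1$ and omit the first term.*

*Conversely, suppose that a positive nondecreasing sequence with $t_k\to1$ satisfies (3). Then there is an attainable sequence $t'$ such that, for all $k$,*
$$\Big(1-\frac{15}{\sqrt k}\Big)(1-t_k)\ \le\ 1-t'_k\ \le\ 1-t_k.\tag{4}$$

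Taking $j=0$ and $l\to\infty$ in (3) gives $1-t_k\le1/(2k)$. The error in (4) is relative to the actual gap $1-t_k$, so the theorem remains informative when that gap is far below its worst case. We have not optimized the constant 15.

The proof is in Appendix A.4. Its main step is an exact extremal result, Lemma A.2. When the loss is measured by $\operatorname{Var}\|Z\|^2$, an optimal mixture places its spheres in orthogonal coordinates and truncates at most one of them.

### 3.3 The tightening ratio cannot stall below 1

It is known that $L_{k+1}=L_k$ forces $L_k=\mathrm{SDP}$ [6, 7]. The next theorem is the sharp quantitative form of this fact.

**Theorem 3.4.** *For nonzero $A\succeq0$, $k\ge1$ and $1\le m\le2k$,*
$$\frac{L_{k+m}(A)}{L_k(A)}\ \ge\ 1+\frac m2\,\big(1-T(k)\big)^2.\tag{5}$$
*For every such $k$ and $m$, the coefficient $m/2$ is best possible.*

The proof is in Appendix A.5. In particular,
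$$L_{k+1}\le(1+\delta)L_k\quad\Longrightarrow\quad T(k)\ge1-\sqrt{2\delta},$$
with no dependence on $n$, on $k$, or on the conditioning of $A$. For example, if rank two improves on the MAP value by at most $0.1\%$, then the MAP value is within $4.5\%$ of the SDP value.

Comparisons between two ranks do not give this. The sequence $0.78,\ 0.79,\ \gamma(3),\ \gamma(4),\dots$ is strictly increasing and satisfies (2). It is not attainable, because (5) requires its second term to exceed $0.798$.

There is also a version for indefinite weights. Let $\Delta$ be the difference between the maximum and minimum of the SDP objective. By SDP duality, a diagonal shift makes $A$ positive semidefinite with minimum 0. After this shift $L_k\ge2\Delta/\pi$, so every symmetric $A$ satisfies
$$(\mathrm{SDP}-L_k)^2\le\pi\,\Delta\,(L_{k+1}-L_k).$$

### 3.4 The shape of the curve and the rounding ratios are arbitrary

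The inequalities above limit the size of the features of $T$. At a small enough scale, any increasing shape occurs, together with any rounding behavior.

**Theorem 3.5.** *Let $c_1<\dots<c_r$, and put $c_k=c_r$ for $k>r$. Choose $\rho_k\in[2/(\pi\gamma(k)),1]$ for each $k\le r$, and let $\eta>0$. There are $A\succeq0$ and a constant $C$ such that:*

1. *$L_k(A)=C+c_k$ for all $k$.*
2. *For each $k\le r$, every optimal solution of width $k$ has rounding ratio and approximation ratio within $\eta$ of $\rho_k$.*

The proof is in Appendix A.6. A diagonal shift removes $C$. In the other direction, any symmetric matrix can be shifted so that Theorem 3.4 applies. Together these give an exact classification.

**Corollary 3.6.** *A real sequence equals $(L_k(A))_{k\ge1}$ for some symmetric $A$ if and only if it is strictly increasing up to some index and constant from that index on.*

In summary, $T$ need not be concave, and the approximation ratio need not be monotone or unimodal. On a single instance, rounding can be nearly perfect at every even rank up to $r$ and nearly as bad as possible at every odd rank from 3 to $r$.

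## 4 Mixing solutions of different ranks

Each inequality (1) is the guarantee of a short randomized procedure.

> **Algorithm 1.** The input is $A\succeq0$, a $k$-mixture $Z=\sum_jB_jy_j$, and feasible matrices $X^{(j)}\in\mathbb R^{n\times l_j}$ with objective values $a_j>0$.
>
> 1. Draw independent Haar-distributed orthogonal matrices $O_j\in O(l_j)$.
> 2. Form $Y=\sum_j\frac{\sqrt{l_j}}{a_j}X^{(j)}O_jB_j^\top$.
> 3. Output the matrix $X$ obtained by normalizing the rows of $AY$. Replace any zero row by an arbitrary unit vector.

**Theorem 4.1.** *The output of Algorithm 1 satisfies*
$$\mathbb E\operatorname{tr}(X^\top AX)\ \ge\ \frac{1-\Lambda(Z)}{\sum_js_j/a_j}.$$

The proof is in Appendix A.1. The inputs need not be optimal or even stationary. Once their values are known, the procedure accesses $A$ only through the $k$ columns of $AY$.

With the best choice of $Z$, this guarantee cannot be improved. Lemma A.1 constructs instances that have solutions of the given values, and whose rank-$k$ optimum equals the guarantee, both up to arbitrarily small error.

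## 5 Related work and concluding remarks

The curves $T$ and $R$ come from [1]. Their worst-case bounds rest on Nesterov's $2/\pi$ theorem [3] and the work of Briët, de Oliveira Filho and Vallentin [4]. Briët, Buhrman and Toner [5] computed all rank-constrained values of Grothendieck's instance on a single sphere. Lemma A.1 applies their dual formula to a weighted product of spheres.

A separate line of work bounds the SDP gap at local optima. Mei, Misiakiewicz, Montanari and Oliveira [8] bounded it by $\Delta/(k-1)$. Wang and Xia [9] recently obtained the sharp bound $\Delta/k$, and Liu, Ma and Zhang [10] treated more general constraints. These results compare one rank with the SDP, whereas ours constrain all ranks jointly.

Two of our ingredients have close relatives in [9]. Wang and Xia perturb a local solution by a random projection of an SDP solution and apply Cauchy–Schwarz, much as we do in Theorem 4.1. Following Rakoto Endor and Waldspurger [11], they also use weighted sums of two projectors, of ranks 1 and $k$. The instances in Theorem 3.5 use one projector for each rank. The spanning condition in these constructions is the criterion for an extreme correlation matrix [12]. The form of Corollary 3.6 is modeled on the classification of GMRES convergence curves [13].

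Our results have three limitations. First, they are dimension-free. A fixed $n$ imposes further constraints, such as saturation by rank $\sqrt{2n}$ [14, 15]. Second, Theorem 3.4 concerns global optima, so a stalled local solver is not by itself a certificate. Third, the reduction to three ranks is proved only to leading order. We do not know whether monotonicity and the instances of (1) with one whole and one truncated sphere imply all the others exactly.

## A Appendix

### A.1 Proof of Theorem 4.1

*Proof.* Since $A\succeq0$, Cauchy–Schwarz gives
$$\big(\mathbb E\operatorname{tr}(X^\top AY)\big)^2\le\mathbb E\operatorname{tr}(X^\top AX)\cdot\mathbb E\operatorname{tr}(Y^\top AY).\tag{6}$$
We have $\mathbb EO_j=0$ and $\mathbb E[O_j^\top MO_j]=(\operatorname{tr}M/l_j)I$. Hence
$$\mathbb E\operatorname{tr}(Y^\top AY)=\sum_j\frac{l_j}{a_j^2}\cdot\frac{a_j}{l_j}\,s_j=\sum_j\frac{s_j}{a_j}.$$

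For $u\in\mathbb R^p$, let $N(u)=\mathbb E\|\sum_ju_jB_jy_j\|$. This seminorm is even in each coordinate, so it is coordinatewise nondecreasing on the nonnegative orthant. Define $u^{(i)}\in\mathbb R^p$ by $u^{(i)}_j=\|(AX^{(j)})_i\|/a_j$. Row $i$ of $AY$ is distributed as the transpose of $\sum_ju^{(i)}_jB_jy_j$. Also $\sum_iu^{(i)}_j\ge1$, because $a_j=\sum_iX^{(j)}_i\cdot(AX^{(j)})_i$. Therefore
$$\mathbb E\operatorname{tr}(X^\top AY)=\sum_iN(u^{(i)})\ge N\Big(\sum_iu^{(i)}\Big)\ge N(1,\dots,1)=\mathbb E\|Z\|.$$
Substituting into (6) proves the theorem. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Fix ranks $l_1,\dots,l_p$ and numbers $a_1,\dots,a_p>0$. Let*
$$F_k=\max_Z\frac{1-\Lambda(Z)}{\sum_js_j/a_j},\tag{7}$$
*where $Z$ ranges over $k$-mixtures with these ranks. Then $(F_k)$ is a uniform limit of sequences $(L_k(A))$ with $A\succeq0$. Moreover $F_k\le\max_ja_j$, and $F_k\ge a_j$ whenever $k\ge l_j$.*

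*Proof.* The upper bound on $F_k$ is immediate. The lower bound follows by embedding sphere $j$ alone.

For a bounded random vector $w\in\mathbb R^d$, define
$$\Phi_k(w)=\max\{\mathbb E\|Ww\|:\ W\in\mathbb R^{k\times d},\ \|W\|=1\}.$$
Suppose that $w$ takes finitely many values $w_i$, with probabilities $\pi_i$. Associate with it the positive semidefinite matrix
$$A_{ii'}=\pi_i\pi_{i'}\,w_i\cdot w_{i'}.\tag{8}$$
Then
$$\operatorname{tr}(X^\top AX)^{1/2}=\Big\|\sum_i\pi_iX_i^\top w_i^\top\Big\|=\max_{\|W\|=1}\sum_i\pi_iX_iWw_i.$$
Maximizing over $X$ gives $L_k(A)=\Phi_k(w)^2$.

For any $w,w'$ and every $k$, we have $|\Phi_k(w)-\Phi_k(w')|\le\mathbb E\|w-w'\|$. Rounding to finer and finer finite nets therefore shows that $(\Phi_k(w)^2)$ is a uniform limit of sequences $(L_k(A))$ for every bounded $w$.

Now take $w=(\sqrt{a_1}y_1,\dots,\sqrt{a_p}y_p)$. Given $W=[W_1\cdots W_p]$ of norm 1, put $\mu=\sum_ja_j\|W_j\|^2$. Then $Z=Ww/\sqrt\mu$ is a mixture with $\sum_js_j/a_j=1/\mu$, and every mixture with these ranks arises in this way. Since $(\mathbb E\|Ww\|)^2=\mu(1-\Lambda(Z))$, we get $\Phi_k(w)^2=F_k$. ∎

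*Proof of Theorem 3.2.* Applying Theorem 4.1 to optimal solutions gives (1) for every curve $T$. The inequality passes to limits.

Conversely, suppose that $t$ satisfies (1). Then $t$ is nondecreasing. Apply Lemma A.1 with ranks $1,\dots,r$ and values $t_1,\dots,t_r$. By (1), $F_k\le t_k$. With the two bounds in the lemma, this gives $F_k=t_{\min(k,r)}$. So $(t_{\min(k,r)}/t_r)_k$ is attainable. These sequences converge uniformly to $t$ as $r\to\infty$. ∎

### A.3 Extremal mixtures

For a mixture $Z$, let $V(Z)=\operatorname{Var}\|Z\|^2$. Let $G$ be the matrix with blocks $G_{ij}=B_i^\top B_j$, so that $\|Z\|^2=y^\top Gy$ for $y=(y_1,\dots,y_p)$. The matrices $G$ that occur are exactly the positive semidefinite matrices of trace 1 and rank at most $k$.

For $y$ uniform on the sphere of radius $\sqrt l$ in $\mathbb R^l$ and symmetric $M$,
$$\mathbb E(y^\top My)^2=\frac l{l+2}\big((\operatorname{tr}M)^2+2\|M\|^2\big).$$
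The terms $y_i^\top G_{ij}y_j$ with $i\le j$ are pairwise uncorrelated, by independence and sign symmetry. Writing $b_j=1/(l_j+2)$ and $\alpha_j=1-2b_j$, we obtain
$$\frac{V(Z)}2=\sum_{i\ne j}\|G_{ij}\|^2+\sum_j\alpha_j\Big\|G_{jj}-\frac{s_j}{l_j}I\Big\|^2=\|G\|^2-\sum_jb_j\big(2\|G_{jj}\|^2+s_j^2\big).\tag{9}$$

Call a mixture *orthogonal* if it has the following form. There are integers $0\le m_j\le l_j$ with $\sum_jm_j\le k$, and $Z$ lists the first $m_j$ coordinates of each $y_j$, scaled by $\sqrt{s_j/m_j}$, followed by zeros. Here $s_j=0$ if $m_j=0$. By (9), such a mixture has
$$V(Z)=2\sum_{j:\,m_j>0}s_j^2\,v(m_j,l_j),\qquad v(m,l)=\frac l{l+2}\Big(\frac1m-\frac1l\Big).\tag{10}$$
Sphere $j$ is *absent* if $m_j=0$, *whole* if $m_j=l_j$, and *truncated* otherwise. An orthogonal mixture is *standard* if at most one sphere is truncated.

**Lemma A.2.** *Fix $k$, the ranks, and real numbers $c_j$. For every $k$-mixture there is a standard $k$-mixture whose value of $\sum_jc_js_j+V(Z)$ is no larger.*

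*Proof.* We first reduce to orthogonal mixtures. Rotate each $y_j$ so that $G_{jj}$ is diagonal. Let $\mu$ be the diagonal of $G$, and let $\lambda$ be its vector of eigenvalues. By the last expression in (9), the objective equals $2\|\lambda\|^2+\varphi(\mu)$ for a concave function $\varphi$.

The vector $\mu$ is the image of $\lambda$ under a doubly stochastic matrix. By Birkhoff's theorem, it is a convex combination of permutations of $\lambda$. One of these permutations has $\varphi$-value at most $\varphi(\mu)$. We may therefore take $G$ to be diagonal, with at most $k$ nonzero entries. Averaging the nonzero entries within each block preserves the weights and does not increase (9). The resulting $G$ is that of an orthogonal mixture, after reordering coordinates within blocks.

Next suppose that spheres 1 and 2 are both truncated. Fix $m_1+m_2\ge2$, fix $s_1+s_2$, and leave the other spheres unchanged. Minimize
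$$f=\sum_{j=1}^2\Big(c_js_j+2\alpha_j\frac{s_j^2}{m_j}-2b_js_j^2\Big)$$
over *real* $m_j\in[0,l_j]$ and $s_j\ge0$. We use the conventions $0/0=0$ and $s^2/0=\infty$ for $s>0$. Then $f$ is lower semicontinuous on a compact rectangle in the variables $(m_1,s_1)$, so it has a minimizer.

We claim that some minimizer has $m_1$ at an endpoint of its interval. If a minimizer has $s_1=0$, then decreasing $m_1$ to its lower endpoint does not increase $f$. The case $s_2=0$ is symmetric. It remains to rule out a minimizer in the interior of the rectangle.

At such a point we may assume $m_1\ge1$, by relabeling. Put $q_j=s_j/m_j>0$. Stationarity in $m_1$ gives $\alpha_1q_1^2=\alpha_2q_2^2$. Move $(m_1,s_1)$ in the direction $(1,q_2)$, and move $(m_2,s_2)$ in the opposite direction. Along this line $s_2^2/m_2$ is linear, and
$$\frac{f''}4=\frac{\alpha_1(q_1-q_2)^2}{m_1}-(b_1+b_2)q_2^2\le q_2^2\Big[(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2-(b_1+b_2)\Big].$$
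Since $0<b_j\le1/3$ and $\alpha_j\ge1/3$,
$$(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2=\frac{4(b_1-b_2)^2}{(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2}\le3(b_1-b_2)^2\le|b_1-b_2|<b_1+b_2.$$
Thus $f''<0$, a contradiction. This proves the claim.

At an endpoint, $m_1$ and $m_2$ are integers and at least one of the two spheres is absent or whole. So the number of truncated spheres has decreased, and the objective has not increased. Repeating this step yields a standard mixture. ∎

The next lemma transfers bounds on $V$ to the loss.

**Lemma A.3.** *Every mixture satisfies $\Lambda\ge(1-10\sqrt\Lambda)\,V/4$.*

*Proof.* Assume $V>0$, and let $U=\|Z\|^2-1$. We first bound $\mathbb EU^4$.

Write a standard Gaussian vector as $g=(\xi_1y_1,\dots,\xi_py_p)$, where the radial factors $\xi_j$ are independent of each other and of $y$. Then $\mathbb E\xi_j^2=1$ and $(\mathbb E\xi_j)^2=\gamma(l_j)\ge2/\pi$. Define a symmetric traceless matrix $M$ by
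$$M_{jj}=G_{jj}-\frac{s_j}{l_j}I,\qquad M_{ij}=\frac{G_{ij}}{\mathbb E\xi_i\,\mathbb E\xi_j}\quad(i\ne j).$$
Then $U=\mathbb E[g^\top Mg\mid y]$. If $l_j=1$ then $M_{jj}=0$, and otherwise $\alpha_j\ge1/2$. Hence (9) gives $2\|M\|^2\le(\pi^2/4)V$. By Jensen's inequality,
$$\mathbb EU^4\le\mathbb E(g^\top Mg)^4=12\|M\|^4+48\operatorname{tr}M^4\le60\|M\|^4\le100V^2.$$
By Cauchy–Schwarz, $\mathbb E|U|^3\le10V^{3/2}$.

Next, observe that
$$\mathbb E\frac{U^2}{1+\|Z\|}=\mathbb E\big[(\|Z\|-1)U\big]=\operatorname{Cov}(\|Z\|,U)\le\sqrt{\Lambda V}.$$
Using Cauchy–Schwarz again, and $\|Z\|\le1+U/2$, we find
$$V^2\le\mathbb E\frac{U^2}{1+\|Z\|}\cdot\mathbb E\big[U^2(1+\|Z\|)\big]\le\sqrt{\Lambda V}\,\big(2V+5V^{3/2}\big).$$
This rearranges to $(1-5\sqrt\Lambda)\sqrt V\le2\sqrt\Lambda$. If $5\sqrt\Lambda\le1$, squaring proves the lemma. Otherwise the claimed lower bound is negative. ∎

### A.4 Proof of Theorem 3.3

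*Proof of (3).* Put $m=k-j$. Take the standard mixture with a whole sphere of rank $j$ and weight $1-\sigma$, and with $m$ coordinates of a sphere of rank $l$. Then $\|Z\|=h(\theta)$, where $\theta$ is uniform on the unit sphere of $\mathbb R^l$ and
$$h^2=1-\sigma+\frac{\sigma l}mu,\qquad u=\theta_1^2+\dots+\theta_m^2.$$
We bound $\operatorname{Var}h$ for $\sigma<1$. The case $\sigma=1$ follows by continuity.

The function $h$ is even, and the least nonzero eigenvalue of the spherical Laplacian on even functions is $2l$. Since the spherical gradient satisfies $\|\nabla u\|^2=4u(1-u)$,
$$\operatorname{Var}h\le\frac{\mathbb E\|\nabla h\|^2}{2l}=\frac{\sigma^2l}{2m^2}\,\mathbb E\Big[(1-u)\,\frac u{1-\sigma+\sigma lu/m}\Big].$$
The variable $u$ has the $\mathrm{Beta}(m/2,(l-m)/2)$ law. So $\mathbb E(1-u)=(l-m)/l$, and under the law reweighted by $1-u$, the mean of $u$ is $m/(l+2)$. The last fraction in the expectation is concave in $u$. Jensen's inequality now gives
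$$\Lambda(Z)\le\frac{\sigma^2(l-m)}{2m(l+2-2\sigma)}\le\frac{\sigma^2}2\Big(\frac1m-\frac1l\Big).$$
Substituting into (1) proves (3). ∎

*Proof of the converse.* Let $F^{(r)}$ be the sequence (7) for ranks $1,\dots,r$ and values $t_1,\dots,t_r$. It is nondecreasing in $r$. Put $t'_k=\lim_rF^{(r)}_k$, so that $t_k\le t'_k\le1$. By Lemma A.1 and Theorem 4.1, each $F^{(r)}$ satisfies (1). Hence so does $t'$, and $t'$ is attainable by Theorem 3.2.

It remains to show that $t'_k\le t_k+15(1-t_k)/\sqrt k$. This is trivial for $k\le225$, so assume $k>225$. For a $k$-mixture, write $H=\sum_is_i/t_{l_i}\ge1$. We claim that
$$t_kH+\Big(1+\frac2k\Big)\frac V4\ge1.\tag{11}$$
By Lemma A.2, applied after rescaling the objective, it suffices to check standard mixtures. If every sphere that is present has rank at most $k$, then $t_kH\ge1$ by monotonicity.

Otherwise there is a truncated sphere of rank $l>k$, with weight $\sigma$ and $m\ge1$ coordinates. All other spheres that are present are whole, so their ranks are at most $j=k-m$. Thus $t_kH$ is at least the left side of (3). By (10) and $l>k$, the second term of (11) is at least $\frac{\sigma^2}2(\frac1m-\frac1l)$. So (3) gives (11).

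Now consider any $k$-mixture with $(1-\Lambda)/H>t_k$. Then $\Lambda<1-t_k\le1/(2k)$, so $10\sqrt\Lambda\le10/\sqrt{2k}\le1/2$. By Lemma A.3,
$$\Big(1+\frac2k\Big)\frac V4\le\frac{1+2/k}{1-10/\sqrt{2k}}\,\Lambda\le\Big(1+\frac{15}{\sqrt k}\Big)\Lambda.$$
Combining this with (11) and dividing by $H\ge1$, we get
$$\frac{1-\Lambda}H\le t_k+\frac{15\Lambda}{\sqrt k}\le t_k+\frac{15(1-t_k)}{\sqrt k}.$$
Taking the supremum over mixtures completes the proof. ∎

### A.5 Proof of Theorem 3.4

*Proof.* Let $D=1-T(k)\le1/(2k)$. Apply (3) to the ranks $k<k+m<l$, and let $l\to\infty$. This gives
$$\frac{T(k+m)}{T(k)}\,(1-\sigma D)\ge1-\frac{\sigma^2}{2m}.$$
Choose $\sigma=mD\le1$. Then
$$\frac{T(k+m)}{T(k)}\ge\frac{1-mD^2/2}{1-mD^2}\ge1+\frac{mD^2}2.$$

For sharpness, fix $l>k+m$. Let $F$ be the sequence (7) for ranks $(k,l)$ and values $(1/(1+\varepsilon),1)$. By Lemma A.1, $F$ is attainable and $F_{k+m}\ge F_k\ge1/(1+\varepsilon)$.

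Take a mixture achieving $F_{k+m}$, and let $s$ be the weight of its first sphere. Since $(1+\varepsilon s)/(1-\Lambda)\le1+\varepsilon$, we have $\Lambda\le\varepsilon$. Put $\kappa=1-10\sqrt\varepsilon$, which is positive for small $\varepsilon$. Lemma A.3 gives
$$\frac1{F_{k+m}}\ge1+\varepsilon s+\Lambda\ge1+\varepsilon s+\frac{\kappa V}4.$$

By Lemma A.2, it suffices to bound $\varepsilon s+\kappa V/4$ below over standard $(k+m)$-mixtures. The second sphere cannot be whole, so there are three cases.

- The second sphere is absent. Then the quantity is at least $\varepsilon$.
- The second sphere is truncated and the first is absent. Then the quantity is at least $\kappa v(k+m,l)/2$, which exceeds $\varepsilon$ for small $\varepsilon$.
- The second sphere is truncated and the first is whole. Then the second has at most $m$ coordinates. With $v=v(m,l)$ and $\sigma=1-s$, the quantity is at least
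$$\varepsilon(1-\sigma)+\frac{\kappa v\sigma^2}2\ge\varepsilon-\frac{\varepsilon^2}{2\kappa v}.$$

Therefore
$$1+\varepsilon\ge\frac1{F_k}\ge\frac1{F_{k+m}}\ge1+\varepsilon-\frac{\varepsilon^2}{2\kappa v}.$$
As $\varepsilon\to0$, we get $1-F_k=\varepsilon+O(\varepsilon^2)$ and $F_{k+m}/F_k\le1+\varepsilon^2/(2v)+o(\varepsilon^2)$. A coefficient valid in (5) for all matrices is also valid for attainable sequences, so it is at most $1/(2v(m,l))$. This tends to $m/2$ as $l\to\infty$. ∎

### A.6 Proof of Theorem 3.5

*Proof.* **Choosing point sets.** For a random unit vector $\theta\in\mathbb R^l$, define
$$\rho(\theta)=l\,\mathbb E_g\big\|\mathbb E_\theta[\theta\operatorname{sign}(g\cdot\theta)]\big\|^2.$$
The uniform law on $\{\pm e_1,\dots,\pm e_l\}$ has $\rho=1$. The uniform law on the sphere has $\rho=l(\mathbb E|\theta_1|)^2=2/(\pi\gamma(l))$.

Approximate the latter weakly by finitely supported laws that are invariant under signed permutations. We may include all points $e_a$ and $(e_a+e_b)/\sqrt2$, $a\ne b$, in their supports. For each $g\ne0$, the integrand is bounded and is continuous outside a null set of the sphere. So the values of $\rho$ converge.

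Now take convex combinations of these laws with the coordinate law. By continuity we obtain, for each $l\le r$, a finitely supported unit vector $\theta_l\in\mathbb R^l$ such that:

- its law is symmetric, and $y_l=\sqrt l\,\theta_l$ has identity covariance;
- the matrices $\theta\theta^\top$, for $\theta$ in its support, span all symmetric $l\times l$ matrices;
- $|\rho(\theta_l)-\rho_l|<\eta/2$.

Take $\theta_1,\dots,\theta_r$ independent, and let $\Omega$ be the product of their supports.

**An approximate construction.** For small $\varepsilon\ge0$, let $A_\varepsilon(c)$ be the matrix (8) for $w=(\sqrt{1+\varepsilon c_l}\,y_l)_{l\le r}$. A feasible solution of width $k$ is a map $f$ from $\Omega$ to the unit sphere of $\mathbb R^k$. Its value is
$$\sum_l(1+\varepsilon c_l)\,\omega_l(f),\qquad\omega_l(f)=\|\mathbb E[fy_l^\top]\|^2.$$
The coordinates of the $y_l$ are orthonormal functions on $\Omega$. So $\sum_l\omega_l(f)\le1$, with equality exactly when $f$ has the form $\sum_lB_ly_l$. Taking $f=\theta_r$ shows that $L_k=1+\varepsilon c_r$ for all $k\ge r$.

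Let $k\le r$, and suppose that $f=\sum_lB_ly_l$ is feasible. Averaging $\|f\|^2=1$ over independent sign changes of the $y_l$ gives $\sum_l\|B_ly_l\|^2=1$ on $\Omega$. Since $\Omega$ is a product, each summand is constant. The spanning property then forces $B_l^\top B_l=(\omega_l(f)/l)I_l$. Hence $\omega_l(f)=0$ for $l>k$. It follows that
$$\sum_lc_l\,\omega_l(f)\le c_k,\tag{12}$$
with equality only if $f=O\theta_k$ for an orthogonal matrix $O$.

Let $f_\varepsilon$ be any optimal solution of width $k$, with $\varepsilon>0$. Its value is at least $1+\varepsilon c_k$, the value of $\theta_k$. This implies $\sum_lc_l\omega_l(f_\varepsilon)\ge c_k$, and also $\sum_l\omega_l(f_\varepsilon)\to1$ as $\varepsilon\to0$. By (12), every limit point of such solutions has the form $O\theta_k$. Compactness now gives
$$L_k(A_\varepsilon(c))=1+\varepsilon c_k+o(\varepsilon).\tag{13}$$

The expected rounded value of $X$ is $\frac2\pi\sum_{i,i'}A_{ii'}\arcsin(X_i\cdot X_{i'})$. This is continuous in $(A,X)$ and invariant under orthogonal transformations of the rows. At $(A_0,\theta_k)$ it equals
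$$\mathbb E_g\sum_l\omega_l\big(\operatorname{sign}(g\cdot\theta_k)\big)=\rho(\theta_k),$$
because the terms with $l\ne k$ vanish by independence. So the expected rounded value is $\rho(\theta_k)+o(1)$, uniformly over optimal solutions of width $k$.

**Making the values exact.** Choose strictly increasing vectors $c^{(0)},\dots,c^{(r)}\in\mathbb R^r$ that form a simplex with $(c_1,\dots,c_r)$ in its interior. By (13), the vectors
$$\Big(\frac{L_k(A_\varepsilon(c^{(i)}))-1}\varepsilon\Big)_{k\le r}$$
converge to $c^{(i)}$. For small $\varepsilon$, the vector $(c_1,\dots,c_r)$ is therefore a convex combination of them, with positive coefficients $\beta_i$. Set
$$A=\bigoplus_{i=0}^r\frac{\beta_i}\varepsilon\,A_\varepsilon(c^{(i)}).$$
Optimal values add over direct sums, so $L_k(A)=1/\varepsilon+c_k$ for all $k$.

An optimal solution for $A$ is optimal on each block, and expected rounded values also add. For $k\le r$, its expected rounded value is therefore $(\rho(\theta_k)+o(1))/\varepsilon$. Dividing by $L_k(A)$ or by $L_1(A)$ gives $\rho(\theta_k)+o(1)$. For small $\varepsilon$, both ratios are within $\eta$ of $\rho_k$. ∎
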